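# Exact Global Fixed-Time Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an extremum seeking controller whose estimate reaches the minimizer of an unknown static map exactly, from every initial condition, by a time chosen by the designer. One tuning works for every convex cost on $\mathbb R^n$ with a unique minimizer, with no assumption on smoothness, curvature or growth. The controller is a time-invariant ordinary differential equation with a continuous right-hand side, and the closed loop is globally fixed-time stable in the sense of Lyapunov. The input applied to the map is infinitely differentiable, and the bounds on the state and on each derivative of the input do not depend on the cost. Small measurement noise of size $\delta$ causes a loss of order at most $\delta\log^n(1/\delta)$. We also establish three limitations that apply to all continuous controllers. The dither cannot vanish. Solutions cannot be unique for all smooth convex costs. Finally, convexity can be replaced by the Polyak–Łojasiewicz inequality if and only if $n=1$.

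## 1. Introduction

Extremum seeking (ES) minimizes a cost that can be measured but has no available model; see Ariyur and Krstić (2003) and the survey by Oliveira (2026). When derivatives of the cost are available, continuous flows can reach the minimizer within a time that does not depend on the initial condition (Garg and Panagou, 2018). This is fixed-time stability in the sense of Polyakov (2012). Poveda and Krstić (2020a,b, 2021) brought this idea to ES. Their gradient scheme is semi-global, and its settling time depends on the cost. Their Newton-like scheme has a settling time independent of the Hessian, but it is local. Both results are practical: only a neighborhood of the minimizer is reached, and the tuning depends on that neighborhood and on the cost.

Other work addresses these restrictions separately. Semi-global Newton schemes (Labar et al., 2019; McNamee et al., 2025) and global Lie-bracket schemes (Abdelgalil and Poveda, 2024) are practical and asymptotic. The finite-time schemes of Guay and Benosman (2020) and Luo et al. (2025), and the delay-based prescribed-time scheme of Espitia et al. (2025), converge exactly only at the level of an averaged system. Yilmaz et al. (2024) obtain zero error at a prescribed time. Their result is local, and their gains and frequencies diverge at that time.

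This leaves open whether the model-based property itself can be obtained without a model. We show that it can, with a settling time that is the same for all convex costs. To our knowledge, this is the first ES controller that is fixed-time stable with zero residual error. The proof uses no averaging and no small parameter. We then show that for $n\ge2$ no continuous controller has this property on the Polyak–Łojasiewicz (PL) class of Poveda and Krstić (2021). Exact fixed-time convergence therefore cannot be obtained merely by speeding up a convergent search.

The design borrows several ideas. The underlying search is interval elimination (Kiefer, 1953) applied recursively to slices of a box, as in DeVore and Temlyakov (2014) and in Nesterov's square-halving method (Pasechnyuk and Stonyakin, 2018; Chervonenkis et al., 2024). Repeated exact minimization over a ball is studied by Gruntkowska et al. (2025). Search algorithms were used for ES by Teel and Popović (2001), and adaptive dithers by Suttner (2019). Clocked registers in continuous systems appear in Branicky (1995), nested accumulations of steps in Asarin and Maler (1998), and non-Lipschitz repellers in Zak (1989). The new step is to run the entire infinite search through smooth periodic gains, inside a stable closed loop that needs no initialization.

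Section 2 states the problem. Section 3 gives the controller, the main theorem and its robustness properties. Section 4 proves the limitations, Section 5 works through an example, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $e_1,\dots,e_n$ is the standard basis. We write $\lfloor s\rceil^\alpha:=|s|^\alpha\operatorname{sign}(s)$, applied entrywise to vectors. The box with center $c$ and half-widths $s$ is $B(c,s):=\{q:|q_i-c_i|\le s_i\ \forall i\}$.

We consider systems $\dot w=H(w)$ with $H$ continuous, on a product of a Euclidean space and a torus. Solutions are $C^1$ and need not be unique. A solution is *complete* if it is defined on $[0,\infty)$. A compact set $\mathcal A$ is *globally fixed-time stable with settling time $T^*$* if there is a class $\mathcal K_\infty$ function $\alpha$ such that every maximal solution is complete and satisfies

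$$|w(t)|_{\mathcal A}\le\alpha(|w(0)|_{\mathcal A})\quad\forall t\ge0,\qquad w(t)\in\mathcal A\quad\forall t\ge T^*.$$

We use the following form of Kamke's convergence theorem (Hartman, 1964, Ch. II, Thm. 3.2).

**Lemma 1.** Suppose that every maximal solution of $\dot w=H(w)$ starting in a compact set $\mathcal C$ is defined on $[0,T]$. Let the continuous vector fields $H_k(t,w)$ converge to $H(w)$ uniformly on compact sets, and let $w_k$ be a maximal solution of $\dot w=H_k(t,w)$ starting in $\mathcal C$. Then a subsequence of $(w_k)$ is defined on $[0,T]$ and converges uniformly there to a solution of $\dot w=H(w)$. □

### 2.2 Problem Statement

The goal is to minimize an unknown cost $\phi:\mathbb R^n\to\mathbb R$ with a controller of the form

$$\dot w=F(w,y),\qquad z=h_z(w),\qquad x=h_x(w),\qquad y=\phi(z).\tag{1}$$

Here $z$ is the input to the map, $y$ is the measurement, and $x$ is the estimate of the minimizer. The maps $F$ and $h_x$ are continuous, $h_z$ is $C^1$, and none of them depends on $\phi$.

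**Assumption 2.** The cost $\phi$ is continuous, has a unique global minimizer $z^*$, and satisfies

$$\phi(p)<\phi(q)\ \Longrightarrow\ \phi(\theta p+(1-\theta)q)<\phi(q)\quad\forall\theta\in(0,1).\tag{2}$$

□

Condition (2) is semistrict quasiconvexity. Assumption 2 holds for every convex function with a unique minimizer, and for every continuous strictly increasing transformation of one. In particular, it covers all costs admitted in Poveda and Krstić (2020b).

## 3. Extremum Seeking with Exact Fixed-Time Convergence

### 3.1 Extremum Seeking Architecture

The state $w$ consists of the estimate $x\in\mathbb R^n$, offsets $u_1,\dots,u_n\in\mathbb R^n$, filters $\xi_1,\dots,\xi_n\in\mathbb R$, an adaptation state $\eta\in\mathbb R^2$, and an oscillator phase $\tau\in\mathbb R/5\mathbb Z$. There are two parameters $a,\omega>0$. Set

$$r:=\sqrt{1+\eta_1^2},\qquad \Omega:=\omega\sqrt{1+|\eta|^2},$$

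$$\sigma(y):=\tfrac12\tanh y,\qquad \Phi(s):=\pi\left(\lfloor s\rceil^{1/2}+\lfloor s\rceil^{3/2}\right).$$

The *exact fixed-time ES* (EFxTES) dynamics are, for $m=1,\dots,n$,

$$
\begin{aligned}
\dot x&=\Omega\,ar\,b_2u_n,\\
\dot u_m&=\Omega\left(S_m+K_m\lfloor\xi_m\rceil^{1/2}-Q_m\lfloor u_m\rceil^{1/2}-b_0\Phi(u_m)\right),\\
\dot\xi_m&=\Omega\left(M_m\sigma(y)+R_m\lfloor\xi_m\rceil^{1/2}-b_0\Phi(\xi_m)\right),\\
\dot\eta_1&=\Omega\left(b_4\eta_2-b_3\Phi(\eta_1)\right),\\
\dot\eta_2&=\Omega\left(3r\,b_2|u_n|_\infty-b_0\Phi(\eta_2)\right),\\
\dot\tau&=\Omega,
\end{aligned}\tag{3}
$$

and the input to the map is

$$z=x+ar\,q,\qquad q:=\sum_{m=1}^n g_mu_m.\tag{4}$$

The coefficients are fixed functions of $\tau$. Choose a $C^\infty$ function $b\ge0$ with compact support in $(0,1)$ and integral one, and let $b_l(\tau):=b(\tau-l)$ on $[0,5)$. The remaining signals vanish outside $[1,2]$. They are the dithers $S_m$ and gains $K_m$, which take values in $\mathbb R^n$, and the scalar demodulators $M_m$, gains $R_m,Q_m$, and gates

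$$g_m(\tau):=\int_0^\tau G_m.$$

We build these signals from pulses. A *pulse* $[X:\alpha]$ is a bump of integral $\alpha$, called its *weight*, in the signal $X$. Each pulse also has a *rank* $j\in\mathbb Z_{\ge0}$, which determines its duration. A *word* is an ordered list of pulses.

Let $\lambda:=2/3$ and $\epsilon_j:=\lambda^{j/4}$. A *shape* is a vector $s\in\{0,1,\lambda,\lambda^2,\dots\}^n$, and its *level* is the number of its nonzero entries. We define words $\mathsf{Find}(s)$ and $\mathsf{Undo}(s)$ by induction on the level. Both are empty if $s=0$. If $s$ has level $m\ge1$ and $|s|_\infty=\lambda^k$, put $\gamma:=\epsilon_k^2$ and

$$
\begin{aligned}
\mathsf{Find}(s)&:=[G_m:\gamma]\ \mathsf{Cut}_0\ \mathsf{Cut}_1\ \mathsf{Cut}_2\cdots,\\
\mathsf{Undo}(s)&:=[G_m:-\gamma]\ [Q_m:2\epsilon_k].
\end{aligned}\tag{5}
$$

The three pulses displayed in (5) have rank $k$.

To define the cuts, set $s^0:=s$. Given $s^\mu$, let $i$ be the first index of a largest entry, and write $s^\mu_i=\lambda^j$. Replacing this entry by $\lambda^{j+1}$ gives $s^{\mu+1}$. Replacing it by $0$ gives a shape $s'$ of level $m-1$. With $d:=\lambda^j/3$ and $v:=de_i/\gamma$, put

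$$
\begin{aligned}
\mathsf{Cut}_\mu:={}&[S_m:v]\ \mathsf{Find}(s')\ [M_m:\epsilon_j^2]\ \mathsf{Undo}(s')\\
&[S_m:-2v]\ \mathsf{Find}(s')\ [M_m:-\epsilon_j^2]\ \mathsf{Undo}(s')\ [S_m:v]\\
&[K_m:v/\epsilon_j]\ [R_m:2\epsilon_j]\ [K_m:-v/\epsilon_j]\ [R_m:-4\epsilon_j].
\end{aligned}\tag{6}
$$

This cut, and the nine pulses displayed in (6), have rank $j$.

The *schedule* is the word $\mathsf{Find}((1,\dots,1))\,[G_n:-1]$, whose last pulse has rank $0$. Each pulse of rank $j$ receives the length $\ell_j:=\ell_0(j+1)^{-n-1}$, with $\ell_0$ chosen so that all lengths add up to one. Its *slot* is $[\tau_0,\tau_0+\ell_j]$, where $\tau_0-1$ is the total length of the preceding pulses. The signal $X$ is the sum, over all pulses $[X:\alpha]$ in the schedule, of the functions

$$\frac{\alpha}{\ell_j}\,b\!\left(\frac{\tau-\tau_0}{\ell_j}\right).\tag{7}$$

**Lemma 3.** These signals are well defined and $C^\infty$. Moreover, $0\le g_m\le1$, $Q_m\ge0$, $g_mQ_m\equiv0$, and $g_m=0$ outside $(1,2)$. In particular, (3)–(4) has the form (1). □

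**Proof:** Let $N_m(j)$ be the largest number of pulses of rank $j$ in a word $\mathsf{Find}(s)\mathsf{Undo}(s)$ of level $m$. Each rank occurs at most $m$ times among the cuts in (5), and all pulses inside a cut have at least the rank of that cut. Hence $N_0=0$ and

$$N_m(j)\le3+9m+2m(j+1)N_{m-1}(j).$$

It follows that $N_n(j)=O((j+1)^{n-1})$, so the lengths are summable.

In (6) we have $j\ge k$, and therefore $|v|/\epsilon_j=\epsilon_j^3/(3\epsilon_k^2)\le\epsilon_j/3$. Thus every weight of rank $j$ has norm at most $4\epsilon_j$. Since $\epsilon_j$ decays geometrically,

$$\sum_j N_n(j)\,\epsilon_j\,\ell_j^{-l-1}<\infty\qquad\forall l\ge0.\tag{8}$$

The sums of the functions (7) therefore converge uniformly together with all their derivatives.

The pulses of $G_m$ come in pairs with weights $\gamma,-\gamma$, where $0<\gamma\le1$. No other pulse of $G_m$ or $Q_m$ lies between the members of a pair. This gives the claims about $g_m$. All weights of $Q_m$ are positive. ∎

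**Remark 4.** The word $\mathsf{Find}(s)$ will minimize the cost over a box. Each cut compares the minima on two parallel slices and discards a third of the box. Cutting a longest side makes every later motion geometrically small, however ill-conditioned the cost is, while the slots shrink only polynomially. This is why infinitely many steps fit into smooth signals. The comparison is made by the repelling pulse $[R_m:2\epsilon_j]$, which extracts the sign of an arbitrarily small difference. No Hessian is estimated or inverted. □

### 3.2 Main Result

Define

$$T^*:=25/\omega.\tag{9}$$

Any value of $T^*$ can be assigned through $\omega$, independently of the amplitude $a$. Let $\|w\|_*:=|(x-z^*,u,\xi,\eta)|$.

**Theorem 5.** Consider the EFxTES dynamics with any $a,\omega>0$. For every cost satisfying Assumption 2, the following hold.

(i) There is a compact set $\mathcal A$, on which $x=z^*$ and $\eta=0$, that is globally fixed-time stable with settling time $T^*$. Every maximal solution, from every initial condition, satisfies

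$$x(t)=z^*,\qquad|z(t)-z^*|_\infty\le a\qquad\forall t\ge T^*.\tag{10}$$

(ii) Along every solution, $z$ is $C^\infty$. For each $l\ge0$ there is a nondecreasing function $\Gamma_l$, independent of $\phi$, such that

$$\|w(t)\|_*+\left|\frac{d^l}{dt^l}\big(z(t)-z^*\big)\right|\le\Gamma_l(\|w(0)\|_*)\qquad\forall t\ge0.$$

□

The initial condition includes the phase and all internal states. Consequently, if the cost is replaced at an unknown instant by another one satisfying Assumption 2, the new minimizer is found within $T^*$ without any reset.

**Proof of Theorem 5:** Since $\dot\tau\ge\omega$, we can use the phase, lifted to $\mathbb R$, as the independent variable. This removes the factor $\Omega$ from (3). A prime on a state denotes $d/d\tau$. We first establish two lemmas.

**Lemma 6.** Let $\beta\ge0$ be continuous on a compact interval, with integral $I$. For a scalar function $\xi$ on this interval, let $\zeta_0$ and $\zeta_1$ be the initial and final values of $\zeta:=\lfloor\xi\rceil^{1/2}$.

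(a) If $\xi'=\beta\lfloor\xi\rceil^{1/2}$, then $\zeta_1=\zeta_0+\theta I/2$ for some $\theta\in[-1,1]$, and $\theta=\operatorname{sign}\zeta_0$ whenever $\zeta_0\ne0$.

(b) If $\xi'=-\beta\lfloor\xi\rceil^{1/2}$ and $|\zeta_0|\le I/2$, then $\zeta_1=0$.

(c) If $\xi'=-\beta\Phi(\xi)$ and $I=1$, then $\zeta_1=0$. □

**Proof:** The function $|\xi|$ is nondecreasing in case (a) and nonincreasing in cases (b) and (c). Wherever $\xi\neq0$, we have respectively $|\zeta|'=\beta/2$, $|\zeta|'=-\beta/2$, and $(\arctan|\zeta|)'=-\pi\beta/2$. Integration gives the claims. ∎

On the phase interval $[1,2]$ the quantities $x$ and $r$ are constant, so $y=f(q)$ with $f(q):=\phi(x+arq)$. The function $f$ also satisfies (2). Say that level $l$ is *at rest* if $u_l=0$, $\xi_l=0$ and $g_l=0$.

**Lemma 7.** Consider an occurrence of $\mathsf{Find}(s)$ of level $m$ in the schedule. Suppose that at its start $q=c$ and levels $1,\dots,m$ are at rest. Then $q$ stays in $B(c,s)$ during this word and ends at a minimizer of $f$ over $B(c,s)$. The matching word $\mathsf{Undo}(s)$ returns $q$ to $c$ along a segment and leaves levels $1,\dots,m$ at rest. Neither word changes the higher levels. □

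**Proof:** The last claim holds because these words contain only signals with index at most $m$. For the others we use induction on $m$. The case $m=0$ is trivial.

The first pulse sets $g_m=\gamma$ and does not move $q$. We claim that at the start of $\mathsf{Cut}_\mu$:

- $\xi_m=0$ and the levels below $m$ are at rest;
- $q$ is the center $c^\mu$ of a box $B^\mu:=B(c^\mu,s^\mu)\subset B(c,s)$;
- the minimum of $f$ over $B^\mu$ equals its minimum over $B(c,s)$.

This is true for $\mu=0$. Assume it for $\mu$, and use the notation of (6). The $i$th half-width of $B^\mu$ is $3d$. Let $f_\pm$ be the minimum of $f$ over the slice $B(c^\mu\pm de_i,s')$.

By the induction hypothesis on $m$, the measurement is constant and equal to $f_+$ during the first $M_m$ pulse, and to $f_-$ during the second. After the first two lines of (6) we therefore have $q=c^\mu$, the lower levels are at rest, and

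$$\xi_m=\epsilon_j^2\big(\sigma(f_+)-\sigma(f_-)\big).$$

Thus $\zeta_0:=\lfloor\xi_m\rceil^{1/2}$ has the sign of $f_+-f_-$, and $|\zeta_0|<\epsilon_j$.

Now consider the third line of (6). The first $K_m$ pulse moves $q$ by $d(\zeta_0/\epsilon_j)e_i$. By Lemma 6(a), the next pulse changes $\zeta_0$ into $\zeta_0+\theta\epsilon_j$. The second $K_m$ pulse then moves $q$ by $-d(\zeta_0/\epsilon_j+\theta)e_i$. By Lemma 6(b), the last pulse sets $\xi_m=0$. Hence

$$c^{\mu+1}=c^\mu-\theta de_i,\qquad|\theta|\le1,\qquad\theta=\operatorname{sign}(f_+-f_-)\ \text{ if }f_+\ne f_-.\tag{11}$$

Throughout the cut, $q\in B^\mu$. The new $i$th half-width is $2d$. So $B^{\mu+1}\subset B^\mu$, and $B^{\mu+1}$ contains both slices and all points between them.

Let $p$ minimize $f$ over $B^\mu$, and suppose that $p\notin B^{\mu+1}$. By symmetry, assume $p_i>c_i^\mu+d$. Then $\theta>-1$, so $f_-\le f_+$. The open segment from $p$ to a minimizer on the lower slice crosses the upper slice. If $f(p)<f_-$, condition (2) would give $f_+<f_-$, a contradiction. Therefore $f_-=f(p)$, and $B^{\mu+1}$ still contains a minimizer. This proves the claim.

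The boxes $B^\mu$ are nested and shrink to a point, which minimizes $f$ over $B(c,s)$ by continuity of $f$. The starting phases of the cuts converge to the final phase of $\mathsf{Find}(s)$. By continuity of the solution and the gates, at that phase $q$ equals this minimizer, $\xi_m=0$, and the lower levels are at rest.

The $M_{m+1}$ pulse that separates $\mathsf{Find}(s)$ from $\mathsf{Undo}(s)$ changes only $\xi_{m+1}$. Closing the gate returns $q$ to $c$ along a segment. Finally, $|u_m|_\infty\le\lambda^k/\gamma=\epsilon_k^2$, so the $Q_m$ pulse sets $u_m=0$ by Lemma 6(b). ∎

We now prove the theorem in five steps.

*Step 1: There is no escape in bounded phase.* Since $\sigma$ is bounded and $Q_m,b_0,b_3\ge0$, there is a constant $C$, independent of $\phi$, such that almost everywhere

$$
\begin{aligned}
|\xi_m|'&\le C(1+|\xi_m|^{1/2}),&|u_m|'&\le C(1+|\xi_m|^{1/2}),\\
|\eta|'&\le C(1+|u_n|)(1+|\eta|),&|x'|&\le C(1+|\eta|)|u_n|.
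\end{aligned}
$$

Apply Gronwall's inequality to these estimates in order. On any bounded phase interval, it bounds $\|w\|_*$ by a nondecreasing function of $\|w(0)\|_*$ that is independent of $\phi$. A solution with bounded phase would thus have a bounded state and a bounded time domain, and could be extended. So the phase tends to infinity along every maximal solution.

*Step 2: One cycle.* Call a phase interval between consecutive multiples of $5$ a *cycle*, and number the full cycles of a solution by $k=0,1,\dots$. Let $x_k,r_k$ be the values of $x,r$ at the start of cycle $k$, and let

$$\mathcal B_k:=\{p:|p-x_k|_\infty\le ar_k\}.$$

By Lemmas 6(c) and 7, the five parts of the cycle act as follows.

- On $[0,1]$, the states $u,\xi,\eta_2$ are set to zero.
- On $[1,2]$, the input stays in $\mathcal B_k$. At the end, $\xi=0$, $u_m=0$ for $m<n$, and $u_n=p_k$, where $x_k+ar_kp_k$ minimizes $\phi$ over $\mathcal B_k$.
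- On $[2,3]$, $x$ moves along a segment to this minimizer, and $\eta_2$ rises to $3r_k|p_k|_\infty$.
- On $[3,4]$, $\eta_1$ is set to zero.
- On $[4,5]$, $\eta_1$ rises to $\eta_2$.

Consequently,

$$x_{k+1}=x_k+ar_kp_k\in\operatorname*{arg\,min}_{\mathcal B_k}\phi,\qquad r_{k+1}=\sqrt{1+9r_k^2|p_k|_\infty^2}\le4r_k.\tag{12}$$

*Step 3: The settling time.* Suppose that $z^*\notin\mathcal B_k$. Then $|p_k|_\infty=1$, because otherwise a small move from $x_{k+1}$ toward $z^*$ would stay in $\mathcal B_k$ and lower the cost, by (2). Hence $r_{k+1}\ge3r_k$. Moreover, $\Omega\ge\omega r_k$ throughout this cycle, since $r=r_k$ on $[0,3]$ and $\eta_2=3r_k$ on $[3,5]$. The cycle therefore lasts at most $5/(\omega r_k)$.

Let $\Delta_0:=|x_0-z^*|_\infty$. If none of $\mathcal B_0,\dots,\mathcal B_k$ contains $z^*$, then

$$ar_k<|x_k-z^*|_\infty\le\Delta_0+a\sum_{j<k}r_j\le\Delta_0+\frac{ar_k}2,$$

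and so

$$3^k\le r_k<2\Delta_0/a.\tag{13}$$

There is thus a first $k^*$ with $z^*\in\mathcal B_{k^*}$, and $x_{k^*+1}=z^*$. In the next cycle $p_{k^*+1}=0$, by uniqueness of the minimizer. That cycle ends at the point

$$w^*:\qquad x=z^*,\quad u=0,\quad\xi=0,\quad\eta=0,\quad\tau=0.$$

Add up the initial partial cycle, the cycles $k<k^*$, and the last two cycles. The time needed to reach $w^*$ is at most

$$\frac5\omega\Big(1+\sum_{k\ge0}3^{-k}+2\Big)=\frac{22.5}\omega<T^*.$$

By Step 2, every solution starting at $w^*$ keeps $x=z^*$, $\eta=0$ and $|z-z^*|_\infty\le a$, and returns to $w^*$ at time $5/\omega$. This proves completeness and (10).

*Step 4: Stability.* Let $\mathcal A$ be the set of points visited during $[0,5/\omega]$ by solutions starting at $w^*$. It is compact by Lemma 1. A solution starting in $\mathcal A$ is the continuation of a solution starting at $w^*$, so it stays in $\mathcal A$. By Step 3, every solution lies in $\mathcal A$ for $t\ge T^*$.

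Taking the supremum over all solutions, define

$$\alpha_0(\varrho):=\sup\{|w(t)|_{\mathcal A}:\ |w(0)|_{\mathcal A}\le\varrho,\ 0\le t\le T^*\}.$$

This function is nondecreasing, and it is finite by Lemma 1. It tends to zero as $\varrho\to0$, since otherwise Lemma 1 would produce a solution that leaves $\mathcal A$. It is therefore bounded above by a class $\mathcal K_\infty$ function. This proves (i).

*Step 5: Bounds and smoothness.* By (12) and (13), $r_k\le16\max\{r_0,2\Delta_0/a\}$ for all $k$, and $k^*$ is bounded in terms of $\Delta_0/a$. Apply Step 1 up to the end of cycle $k^*+1$, and then on each later cycle, which starts at $w^*$. This gives the bound on $\|w(t)\|_*$.

On $[1,2]$, the identity $g_mQ_m\equiv0$ gives

$$z'=ar\sum_m\left(G_mu_m+g_mS_m+g_mK_m\lfloor\xi_m\rceil^{1/2}\right).$$

In each slot only one signal is active, and the factor that multiplies it here is constant on that slot. Hence $z'$ is a sum of the functions (7), each multiplied by a constant that is bounded in terms of $\sup_t\|w(t)\|_*$. By (8), this sum converges together with all its derivatives, which vanish at the phases $1$ and $2$.

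On $[2,3]$ we have $z'=ar\,b_2u_n$ with $r$ and $u_n$ constant. Outside $[1,3]$ we have $z'=0$. So $z$ is a smooth function of the phase.

Near $[1,3]$, the state $\eta_1$ is constant and $\eta_2'$ is a constant multiple of $b_2$, so $\Omega$ is smooth there as well. The phase derivatives of $z$ and $\Omega$ on this set are bounded in terms of $\sup_t\|w(t)\|_*$. Since $d/dt=\Omega\,d/d\tau$, statement (ii) follows. ∎

### 3.3 Robustness

The comparison (11) reacts to arbitrarily small differences, but the closed loop tolerates disturbances. Write (3) as in (1), and consider

$$\dot w=F\big(w,\phi(z)+\delta_y(t)\big)+\delta_w(t),\tag{14}$$

where $\delta_y$ and $\delta_w$ are continuous and bounded in norm by $\delta>0$.

**Theorem 8.** Let Assumption 2 hold, let $\mathcal C$ be compact, and let $0<\nu\le\min\{a,1\}$. There is $\delta^*>0$ such that, for $\delta\le\delta^*$, every maximal solution of (14) starting in $\mathcal C$ is complete and satisfies $|w(t)|_{\mathcal A}\le\nu$ for all $t\ge T^*$.

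If, in addition, $\phi$ is convex and $\delta_w=0$, then

$$\phi(x(t))-\phi(z^*)\le n!\,(4J)^n\,\delta\quad\forall t\ge2T^*,\qquad J:=\left\lceil\log_{3/2}\Big(2+\frac{4aL}{\delta}\Big)\right\rceil,\tag{15}$$

where $L$ is a Lipschitz constant of $\phi$, for the maximum norm, on $\{|z-z^*|_\infty\le3a\}$. □

**Proof:** Enlarge $\mathcal C$ so that it contains $\{|w|_{\mathcal A}\le\nu\}$. By Lemma 1, for small $\delta$ every maximal solution of (14) from $\mathcal C$ exists on $[0,2T^*]$ and is $\nu$-close there to an unperturbed solution. It is thus within $\nu$ of $\mathcal A$ on $[T^*,2T^*]$. Restarting the argument at $T^*,2T^*,\dots$ proves the first claim.

Now let $\phi$ be convex and $\delta_w=0$. After time $T^*$ we have $|x-z^*|\le a$ and $r\le2$. Each cube $\mathcal B_k$ then contains $z^*$ and lies in $\{|z-z^*|_\infty\le3a\}$. Since $|\sigma|<1/2$, all conclusions of Lemma 7 except optimality remain true under noise. We bound the loss of optimality level by level, as in DeVore and Temlyakov (2014).

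Let $E_m$ be the supremum, over these cycles and over the words $\mathsf{Find}(s)$ of level $m$, of the final value of $f$ minus its minimum over $B(c,s)$. Then $E_0=0$. By the mean value theorem for integrals, a cut of level $m$ obeys (11) with $f_\pm$ replaced by numbers in $[f_\pm-\delta,\ f_\pm+E_{m-1}+\delta]$.

Suppose that the cut discards a minimizer $p$ of its current box, say with $d<p_i-c^\mu_i\le3d$. Then $\theta>-1$, so $f_-\le f_++E_{m-1}+2\delta$. The segment from $p$ to a minimizer on the lower slice meets the upper slice no later than its midpoint. Convexity gives

$$f_+-f(p)\le\tfrac12\big(f_--f(p)\big).$$

Combining the two inequalities yields $f_+-f(p)\le E_{m-1}+2\delta$. Both slices are retained, so each cut raises the minimum over the box by at most this amount.

After $mJ$ cuts, all half-widths are at most $\lambda^J$, and $f$ varies by at most $4aL\lambda^J\le\delta$ on the box. Therefore $E_m\le mJ(E_{m-1}+2\delta)+\delta$. This implies $E_m+\delta\le4mJ(E_{m-1}+\delta)$, and so $E_n\le n!(4J)^n\delta$.

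At least one full cycle lies in $[T^*,2T^*]$. After it, $x$ moves along segments whose endpoints satisfy (15). Convexity completes the proof. ∎

**Remark 9.** The dependence on $\delta$ in (15) is optimal up to the logarithmic factor. Indeed, noise of size $\delta$ can make the costs $|z|$ and $|z-\delta e_1|$ indistinguishable, and every point has a loss of at least $\delta/2$ for one of them.

The first part of the proof also applies to state-dependent perturbations that are small on compact sets. One may therefore delete all pulses of high rank and smooth the nonlinearities. The result is a smooth controller with finitely many pulses, which converges semi-globally and practically with the same $T^*$. □

## 4. Fundamental Limitations

The EFxTES dynamics keep probing after convergence, their solutions can branch when $f_+=f_-$, and their analysis relies on (2). We now show that restrictions of these three kinds apply to every controller of the form (1).

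Let $\mathcal F_{\rm sc}$ be the class of $C^\infty$ strongly convex costs. Let $\mathcal F_{\rm PL}$ be the class of $C^\infty$ radially unbounded costs that have a unique minimizer and satisfy $|\nabla\phi|^2\ge2\kappa_\phi(\phi-\phi(z^*))$ for some $\kappa_\phi>0$.

Fix a controller (1), one initial state $w_0$, and a time $T>0$. We say that the controller *solves* $\phi$ if every maximal solution from $w_0$ is defined on $[0,T]$ and has $x(T)=z^*$. This is weaker than fixed-time stability.

**Theorem 10.**

(a) Suppose that, for every $\phi\in\mathcal F_{\rm sc}$, all maximal solutions from all initial states are bounded and satisfy $x(t)\to z^*$. Then none of these solutions satisfies $z(t)\to z^*$.

(b) If the controller solves every $\phi\in\mathcal F_{\rm sc}$, then there is a $C^\infty$ convex cost for which uncountably many solutions start at $w_0$. In particular, $F$ is not locally Lipschitz.

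(c) If $n\ge2$, no controller solves every $\phi\in\mathcal F_{\rm PL}$. □

For $n=1$, a cost in $\mathcal F_{\rm PL}$ is strictly monotone on each side of $z^*$, so it satisfies Assumption 2. Theorems 5 and 10 thus show that a single controller can solve all of $\mathcal F_{\rm PL}$ exactly when $n=1$.

**Proof of (a):** Suppose that $z(t)\to z^*$. By the Arzelà–Ascoli theorem, a subsequence of the shifts $w(\cdot+k)$ converges to a complete solution with $x\equiv z\equiv z^*$. This is also a solution for the cost $\phi(z^*)+|z-z^*-e_1|^2-1$, whose minimizer is $z^*+e_1$. This contradicts the hypothesis. ∎

For (b) and (c) we may assume that the controller solves $|z|^2$, which belongs to both classes. Take a smooth convex nondecreasing function $\chi$ with $\chi(s)=0$ for $s\le1$ and $\chi(s)=s-2$ for $s\ge3$, and set

$$\psi_0(z):=\rho^2\chi(|z|^2/\rho^2).$$

This cost is smooth and convex, vanishes on $\{|z|\le\rho\}$, and differs from $|z|^2$ by at most $2\rho^2$. By Lemma 1, we can fix $\rho>0$ so small that all maximal solutions for $\psi_0$ from $w_0$ are defined on $[0,T]$. In the rest of this section, all solutions start at $w_0$.

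**Proof of (b):** Let $|p|<\rho$. The costs $\psi_0+|z-p|^2/k$ belong to $\mathcal F_{\rm sc}$ and have minimizer $p$, so their solutions have $x(T)=p$. Letting $k\to\infty$ in Lemma 1 gives a solution for $\psi_0$ with $x(T)=p$. Different points $p$ give different solutions. ∎

**Proof of (c):** We hide the minimizer at the end of a long thin valley, a device familiar from oracle lower bounds (Vavasis, 1993). The additional difficulty is that in the plane the valley may have to cross the path of the input, which changes the solution.

Let $U$ be an open cube centered at the origin and contained in $\{|z|<\rho\}$. Let $\mathcal D$ be the group of smooth diffeomorphisms of $\mathbb R^n$ with compact support in $U$. For $c>0$ and $D\in\mathcal D$, put

$$\psi_D(z):=\psi_0(z)+c|D(z)|^2,\qquad p_D:=D^{-1}(0).$$

The only critical point of $\psi_D$ is the nondegenerate minimizer $p_D$, and $\psi_D=(1+c)|z|^2-2\rho^2$ outside a ball. Hence $\psi_D\in\mathcal F_{\rm PL}$. We will use the standard fact that the compactly supported diffeomorphisms of a connected open set act transitively on it.

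*Step 1: Uniform constants.* As $c\to0$, we have $\psi_D\to\psi_0$ uniformly on compact sets and uniformly in $D$. By Lemma 1, there are a compact set $\mathcal C$ and a number $V$ such that, for all small $c$ and all $D$, every maximal solution exists on $[0,T]$ and satisfies $w\in\mathcal C$ and $|\dot w|,|\dot z|\le V$ there.

The $4d$-neighborhood of a curve of length at most $VT$ has volume $O(d^{n-1})$. We can therefore fix $d>0$ such that this neighborhood, together with one ball of radius $4d$, never covers $U$.

A *grid* is a set $\mathcal G=\{z\in U:z_1\in A_1\text{ or }z_2\in A_2\}$, where $A_1,A_2$ are finite $d$-dense subsets of the side interval of $U$. Every grid is path connected. We claim that there is $\kappa\in(0,d]$ such that, for all small $c$:

**(P)** For every solution, for any $D$, there is a grid $\mathcal G$ with the following property. Every Lipschitz curve $\bar z$ on an interval $[0,t]\subset[0,T]$ that satisfies $|\bar z-z|\le\kappa$ and $|\dot{\bar z}-\dot z|\le\kappa$ almost everywhere spends zero time in $\mathcal G$.

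To prove this, let $z^0$ be the input of a solution for $\psi_0$. By Sard's theorem, we can choose $A_i$ to consist of regular values of the $C^1$ function $z_i^0$, for $i=1,2$. By compactness, there is $\kappa^0>0$ such that $|\dot z_i^0|>3\kappa^0$ whenever $z_i^0$ is within $3\kappa^0$ of $A_i$. Now consider a Lipschitz curve whose values and velocities are within $2\kappa^0$ of those of $z^0$. It spends zero time in this grid, because the derivative of a Lipschitz function vanishes almost everywhere on each level set.

By Lemma 1, the inputs $z^0$ form a compact subset of $C^1([0,T])$. Cover it by finitely many open balls, each with a center $z^0$ and the corresponding radius $\kappa^0$. By Lemma 1 again, for small $c$ these balls contain all inputs for all $D$. The minimum of $d$ and these radii is the required $\kappa$.

*Step 2: Itineraries.* As $c\to0$, the velocity $\dot z$ differs by a uniformly vanishing amount from the continuous function $\frac{\partial h_z}{\partial w}(w)F(w,\psi_0(h_z(w)))$ of the state. Fix $c$ so small that Step 1 applies and this difference is at most $\kappa/3$.

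Let $t_j:=jT/N$, and cover $\mathcal C$ by finitely many numbered closed cells. A solution *follows* the sequence $(i_1,\dots,i_k)$ if $w(t_j)$ lies in cell $i_j$ for $1\le j\le k$. By uniform continuity and the bound $V$, we can take $N$ so large and the cells so small that:

**(Q)** If two solutions, possibly for different $D$, follow a common sequence of length $j-1$, where $1\le j\le N$, then their signals $z$, $\dot z$ and $x$ differ by at most $\kappa$ on $[0,t_j]$.

Order the sequences as in a dictionary, so that a sequence precedes its proper extensions. Let $\iota(D)$ be the first sequence of length $N$ that is followed by some solution for $D$. Its prefix $\iota(D)|_k$ is then the first sequence of length $k$ with this property.

Call a sequence of length $k\le N$ *good* if it equals $\iota(D)|_k$ for some $D$, and is followed by a solution for that $D$ with

$$|z(t)-p_D|\ge3d\qquad\forall t\in[0,t_k].\tag{16}$$

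The empty sequence is good, because $p_D$ can be any point of $U$. There are finitely many sequences, so there is a last good one. Let $k$ be its length, and let $D$ and $w$ be as in its definition.

*Step 3: Moving the minimizer.* Choose $p'\in U$ at distance at least $4d$ from $z([0,T])$ and from $x(T)$. Let $\mathcal G$ be the grid given by (P) for $w$. Join $p_D$ to $p'$ by a path $\Lambda\subset U$ that lies in the union of $\mathcal G$ and the closed balls of radius $d$ around $p_D$ and $p'$.

For each $l\ge1$, choose $D'_l\in\mathcal D$ that maps $p'$ to $p_D$ and is supported within distance $1/l$ of $\Lambda$. Put $D_l:=D\circ D'_l$. Then $\psi_{D_l}$ has minimizer $p'$, and it equals $\psi_D$ at all points farther than $1/l$ from $\Lambda$.

Pass to a subsequence along which $\iota(D_l)$ is a fixed sequence $\iota'$, and along which solutions $w_l$ for $D_l$ that follow $\iota'$ converge uniformly to a curve $\bar w$. There are three cases.

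*Case 1: $\iota'$ and $\iota(D)$ first differ at a position $j\le k$.* By (Q), the inputs of $w_l$ and their velocities are within $\kappa$ of those of $w$ on $[0,t_j]$. These inputs stay at distance at least $3d$ from $p'$, so $\iota'|_j$ is good.

The limit $\bar z=h_z(\bar w)$ satisfies the hypotheses of (P) on $[0,t_j]$. By (16) and the choice of $p'$, it also avoids the two balls of radius $d$. Hence $\bar z(t)\notin\Lambda$ for almost every $t\le t_j$. At each such time, $\psi_{D_l}(z_l(t))\to\psi_D(\bar z(t))$.

By dominated convergence in the integral form of (1), $\bar w$ is a solution for $D$ on $[0,t_j]$. It follows $\iota'|_j$, since the cells are closed. The minimality of $\iota(D)|_j$ now gives $\iota'_j>\iota(D)_j$. So the good sequence $\iota'|_j$ comes after $\iota(D)|_k$, a contradiction.

*Case 2: the two sequences agree up to position $k<N$.* By (Q), the inputs of $w_l$ stay at distance at least $3d$ from $p'$ on $[0,t_{k+1}]$. So $\iota'|_{k+1}$ is good and comes after $\iota(D)|_k$, again a contradiction.

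*Case 3: the two sequences agree and $k=N$.* This is the only remaining possibility. By (Q), $|x_l(T)-x(T)|\le d$, and therefore $|x_l(T)-p'|\ge3d$. The controller does not solve $\psi_{D_l}$. ∎

## 5. Numerical Example

The recursion (12) is exact, so the estimate can be followed from cycle to cycle without simulation. Take the cost used by Poveda and Krstić (2020b),

$$\phi(z)=2z_1^2+z_1z_2+z_2^2-4z_1-6z_2+11,\qquad z^*=(2/7,\,20/7).$$

Let $a=0.1$ and $\omega=0.25$, so that $T^*=100$. Start from $x=(10,10)$, with all other states equal to zero. Both partial derivatives of $\phi$ are positive at $(s,s)$ for $s>2$, so each of the first four cubes is minimized at its lower-left corner.

| $k$ | $r_k^2$ | $ar_k$ | $x_k$ |
|---|---|---|---|
| 0 | 1 | 0.100 | (10, 10) |
| 1 | 10 | 0.316 | (9.900, 9.900) |
| 2 | 91 | 0.954 | (9.584, 9.584) |
| 3 | 820 | 2.864 | (8.630, 8.630) |
| 4 | 7381 | 8.591 | (5.766, 5.766) |

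The cube $\mathcal B_4$ contains $z^*$, so $x_5=z^*$. These five cycles take at most $20\sum_{k=0}^4r_k^{-1}<30$ units of time. The trajectory $x(t)$ is unchanged if $\phi$ is multiplied by any positive constant, however small. In steady state the gates are closed for four fifths of each cycle, and during that time the input itself equals $z^*$.

## 6. Conclusions

Global fixed-time stability of the minimizer, with zero error and a settling time independent of the cost, can be achieved from cost measurements alone. One continuous time-invariant controller does this for all convex costs with a unique minimizer, using a smooth bounded input. Persistent probing and branching solutions cannot be avoided, and for $n\ge2$ the result does not extend to the PL class.

The results concern static maps. The bounds on the derivatives of the input grow rapidly with $n$. We leave open whether the input speed can be made polynomial in the dimension.
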